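# Categorical Chains: Lower Bounds and Matching Examples for the Conditioning Penalty in Mixed-Type Tabular Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding columns from an endpoint predictor can raise the population risk of tabular flow matching. Cha et al. (2026) express this conditioning penalty through posterior means and show that it is nonnegative. We determine how small it can be when time is sampled uniformly. Suppose a predictor sees a fixed set of at most $k$ columns, and its column is linked to a hidden one by $r$ pairwise covariances of size at least $\rho$, with categorical columns in between. For bounded numerical entries, boundedly many levels, fixed $\rho\le 1/8$, and $k\ge 2r^3$, the least possible penalty is $(\Theta(r/k))^{2r-1/2}$. No Markov or sign assumption is needed. For categorical tables with boundedly many levels, more than $k$ columns, and an exponentially growing covariance graph, every column pays at least $\exp(-O(\log^2 k))$, and the order of this exponent is attained. Numerical columns behave differently. We construct arbitrarily wide tables that need only 20 columns of context for zero penalty when their entries are treated as numbers, but need every column when the same entries are one-hot encoded.

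## 1 Introduction

Variational flow matching generates a table row by predicting each of its entries from a noisy version of the row (Eijkelboom et al. 2024; Guzmán-Cordero et al. 2025). An architecture must decide which columns each prediction may use. FUSE (Cha et al. 2026) lets every column attend to every other. Its authors support this choice with their Proposition 1, an identity for the excess risk caused by a restricted context.

The identity leaves the size of the penalty open. It involves the posterior means of the noisy row, which are unknown, and the only general lower bound it supplies is zero. Conditional independence in the clean table does not settle the matter, because a noisy neighbor no longer screens off the columns behind it. Work on local diffusion models bounds the analogous error from above under structural assumptions (Gottwald et al. 2025; Hu et al. 2025).

We ask what pairwise covariances alone force. If a column is correlated with a second, the second with a third, and so on, must the first attend to the last? The obstacle is cancellation. A table can contain many such chains with different signs, together with interactions of every order. Along numerical columns these contributions can cancel exactly, at all times. We show that along one-hot columns they cannot, and we find how much must survive.

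Our contributions are the following. All concern fixed contexts and a time density bounded above and below.

1. We bound the penalty from below using a single chain with categorical interior, in any table with bounded numerical entries. For fixed chain strength at most $1/8$, boundedly many levels, and $k\ge2r^3$, a binary table matches the bound up to the constant in the base.

2. For categorical tables with boundedly many levels and an exponentially growing covariance graph, we show that every proper context of size $k$ costs at least $\exp(-O(\log^2k))$. Binary tables attain this order, while numerical tables with the same growth can have zero penalty.

3. We characterize zero penalty for tables with at most one numerical column. For tables that do not split into independent blocks, we also find the exact factor by which further numerical columns can reduce the required categorical context.

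## 2 Flow Matching with Restricted Contexts

### 2.1 Endpoint Risk

A table is the law of a row $X=(X^1,\ldots,X^n)$. A numerical column $X^i$ is a real variable with finite second moment, and a categorical column is a one-hot vector. For independent standard Gaussian noise $X_0$, the path is $X_t=(1-t)X_0+tX$. We use the rescaled state

$$
Y=\frac{X_t}{1-t}=sX+X_0,\qquad s=\frac{t}{1-t}.
$$

Fix $T\in(0,1)$. The density $w$ of $t$ and the numerical endpoint variance $\nu_t$ are assumed bounded above and away from zero on $[0,T]$. This covers uniform time and $\nu_t=1-t^2$. Unless stated otherwise, positive constants $c,C$ depend only on $T$ and these bounds, and may change between lines.

### 2.2 Conditioning Penalty

A *context* for column $j$ is a fixed set $N\ni j$ of columns. For a deep network, it is the full receptive field of the $j$th head. At a fixed time, let $m_j=\mathbb E[X^j\mid Y]$ and $m_j^N=\mathbb E[X^j\mid Y^N]$, and define

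$$
\delta_j(N,t)=
\begin{cases}
\mathbb E\,(m_j-m_j^N)^2/(2\nu_t), & j\text{ numerical},\\[2pt]
\mathbb E\,\mathrm{KL}(m_j\,\|\,m_j^N), & j\text{ categorical}.
\end{cases}
$$

The *conditioning penalty* is

$$
\Delta_j(N)=\int_0^T w(t)\,\delta_j(N,t)\,dt .
$$

By Proposition 1 of Cha et al., applied to each column, $\sum_j\Delta_j(N_j)$ is the least excess endpoint risk of a predictor with contexts $N_1,\ldots,N_n$. Lower bounds on $\Delta_j$ therefore hold for every choice of width, experts, and training procedure.

### 2.3 Chains and Growth

A *probe* of column $i$ is a variable $g=\langle v,X^i\rangle$ with $\|v\|_\infty\le1$. For a categorical column, this is any function of its level with values in $[-1,1]$.

A *categorical chain of length $r\ge1$ from $j$ out of $N$* is a sequence of distinct columns $j=i_0,i_1,\ldots,i_r$ such that $i_1,\ldots,i_{r-1}$ are categorical members of $N$ and $i_r\notin N$. The two end columns may have either type. The chain has *strength* $\rho\in(0,1]$ if its columns have probes $g_0,\ldots,g_r$ with

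$$
\prod_{l=1}^r\bigl|\operatorname{Cov}(g_{l-1},g_l)\bigr|\ge\rho^r .
$$

Given one probe per column, the *covariance graph* joins two columns when their probes have absolute covariance at least $1/16$. A table has *growth* $b>1$ if the probes can be chosen so that every ball of radius $r$ contains at least $\min\{n,b^r\}$ columns. Strength and growth depend only on the pairwise marginals of the clean table.

## 3 Proposed Constructions

Three tables delimit the possible lower bounds. We identify a binary categorical column with a sign, and all coins below are fair and independent.

### 3.1 Chain Table

Fix $\rho\le1/8$ and $k\ge2r$. Let $(\xi_l,\zeta_l)$, $l=1,\ldots,r$, be independent pairs of uniform signs with correlation $4\rho$. Column $i_0$ equals $\xi_1$, and column $i_r$ equals $\zeta_r$. For $0<l<r$, column $i_l$ equals $\zeta_l$ or $\xi_{l+1}$ according to a coin. The table also contains $k-r$ further copies of $\zeta_r$. The context consists of the $k$ columns other than $i_r$.

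The copies reveal the hidden value early. At those early times, each interior column couples its two latent signs only at second order in $s$.

### 3.2 Graph Tables

Fix a family of simple 4-regular expanders $G=(V,E)$ of unbounded size (Hoory et al. 2006). Expansion and logarithmic diameter give a constant $b_0\in(1,2]$ such that every ball of radius $r$ contains at least $\min\{|V|,b_0^r\}$ vertices.

The *replicated table* places an independent uniform sign at each vertex. It has $M\ge2$ binary copies of each sign. Each edge contributes one more binary column, which copies an endpoint chosen by a coin.

The *orthogonal table* places an independent uniform sign $\xi_e$ on each edge. At each vertex $v$ it has four numerical columns,

$$
\tfrac14\,Q\,(\xi_e)_{e\ni v},
$$

where $Q$ is a $4\times4$ Hadamard matrix. Every entry lies in $\{0,\pm\frac12,\pm1\}$.

## 4 Theoretical Analysis

We first bound the cost of a single chain. We then treat tables with exponential growth and finally examine when the penalty vanishes. Proofs are in Appendix A.

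**Chain Bound.** The following bound makes no assumption on how the columns interact beyond the $r$ covariances along the chain.

**Theorem 1.** *Suppose the numerical columns take values in $[-1,1]$. Suppose there is a categorical chain of length $r$ and strength $\rho$ from $j$ out of $N$, whose categorical columns have at most $K\ge2$ levels. Then, for every $k\ge\max\{|N|,r^3\}$,*

$$
\Delta_j(N)\ \ge\ \rho^{2r}\left(\frac{c\,r}{K\,k\,\log^2(e/\rho)}\right)^{2r-1/2}.
$$

The bound does not depend on the total number of columns. It applies even if column $j$ is independent of the hidden columns, both marginally and given the clean values of the other visible columns.

**Theorem 2.** *For every $r\ge1$, $0<\rho\le1/8$, and $k\ge2r$, the chain table has a categorical chain of length $r$ and strength $\rho$ from $j=i_0$ out of a context $N$ of size $k$, and*

$$
\Delta_j(N)\ \le\ \rho^{2r}\left(\frac{C\,r}{k}\right)^{2r-1/2}.
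$$

For fixed $K$ and $\rho\le1/8$, the infimum of the penalty over the tables in Theorem 1 is thus $(\Theta(r/k))^{2r-1/2}$, uniformly in $r$ and $k\ge2r^3$. Its order is $k^{-3/2}$ for a direct correlation and $k^{-7/2}$ for one intermediate column. The factor $\rho^{2r}$ is also optimal apart from the logarithm in the base.

**Exponential Growth.** The next result concerns all columns of a table at once.

**Theorem 3.**

*(i) Consider a categorical table with $n$ columns, at most $K$ levels per column, and growth $b>1$. If $2\le k<n$, then every column $j$ and every context of size at most $k$ satisfy*

$$
\Delta_j(N)\ge\exp(-C\log^2k),
$$

*where $C$ also depends on $b$ and $K$.*

*(ii) For every sufficiently large $k$, there are replicated tables with growth $b_0$ and arbitrarily many columns in which every column $j$ has a context of size at most $k$ with*

$$
\Delta_j(N)\le\exp(-c\log^2k).
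$$

*(iii) The orthogonal tables have growth $b_0$, and every column has a context of size 20 with zero penalty.*

The orthogonal table can also be declared categorical, with five levels per column. Its growth is unchanged, so part (i) applies. For the same data, the context needed to reach the Bayes risk then rises from at most 20 columns to all $n$. This also shows that Theorem 1 fails for chains with numerical interior.

**Zero Penalty.** The *blocks* of a table are the parts of its finest partition into mutually independent groups of columns. Let $d_{\mathrm{num}}$ and $d_{\mathrm{cat}}$ count the columns of each type. Numerical columns need not be bounded here.

**Proposition 1.**

*(i) If $d_{\mathrm{num}}\le1$, then $\Delta_j(N)=0$ if and only if $N$ contains the block of $j$.*

*(ii) Suppose $1\le d_{\mathrm{num}}\le d_{\mathrm{cat}}$ and the table is a single block. If $\Delta_j(N_j)=0$ for every categorical $j$, then one of these contexts contains at least $\lceil d_{\mathrm{cat}}/d_{\mathrm{num}}\rceil$ categorical columns. This number is attained for every such pair $(d_{\mathrm{num}},d_{\mathrm{cat}})$.*

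The case $d_{\mathrm{num}}=d_{\mathrm{cat}}=2$ shows that part (i) does not extend to two numerical columns.

## 5 Conclusion

The nonnegativity of the conditioning penalty can be strengthened to an explicit bound in terms of pairwise covariances. In the regime of Theorems 1 and 2, its dependence on context size and chain length cannot be improved. Cross-column exchange is forced along one-hot columns, whereas numerical columns can cancel it exactly.

These results concern excess endpoint risk. They give a floor for the risk term in the Wasserstein bound of Cha et al., but we claim no lower bound on the Wasserstein error itself. We also do not claim sharpness for $k<2r^3$ or in the number of levels.

# Appendix

## A Proofs

The proofs appear in the order of Section 4.

### A.1 Proof of Theorem 1

Let $g_0,\ldots,g_r$ be the probes of the chain. Let $X'$ be an independent copy of $X$, with probes $g_l'$. The assumptions give $|g_l|\le1$ and $\|X^N\|_2^2\le k$.

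The proof uses three lemmas. The first finds a moment of $(X,X')$ that links the ends of the chain and cannot cancel. The second shows that the penalty detects a time-dependent version of this moment. The third shows that this version cannot disappear too quickly.

For $\alpha\in\{0,1,2\}^{r-1}$, put $a=\sum_l\alpha_l$ and $\bar a=2r-2-a$, and define

$$
\chi=\tfrac12(g_0-g_0')(g_r-g_r')\prod_{l=1}^{r-1}\chi_l,
\qquad
\chi_l=\begin{cases}1,&\alpha_l=0,\\ g_l+g_l',&\alpha_l=1,\\ g_lg_l',&\alpha_l=2.\end{cases}
$$

Note that $|\chi|\le2^r$.

**Lemma 1.** *For some $\alpha$, we have $|\mathbb E\chi|\ge48^{-r}r^{-\bar a/2}\rho^r$.*

*Proof.* Consider the multiaffine polynomial and its Rayleigh differences

$$
Z(u)=\mathbb E\prod_{l=0}^r(1+u_lg_l),
\qquad
D_{il}=Z\,\partial_i\partial_lZ-\partial_iZ\,\partial_lZ\quad(i\ne l).
$$

Writing each product as an expectation over $(X,X')$ and symmetrizing gives

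$$
D_{il}=\tfrac12\,\mathbb E\Bigl[(g_i-g_i')(g_l-g_l')\prod_{h\ne i,l}(1+u_hg_h)(1+u_hg_h')\Bigr].
$$

Thus $D_{il}$ does not involve $u_i$ or $u_l$, has degree at most two in each other variable, and satisfies $D_{il}(0)=\operatorname{Cov}(g_i,g_l)$. The coefficient of $u^\alpha$ in $D_{0r}$ is $\mathbb E\chi$.

*A resultant identity.* Let $i,l,h$ be distinct and let $\phi=\log Z$ near the origin, with subscripts denoting derivatives. Since $\partial_l^2Z=0$, we have $\phi_{ll}+\phi_l^2=0$. Applying $\partial_i\partial_h$ gives $\phi_{ihll}+2\phi_l\phi_{ihl}=-2\phi_{il}\phi_{lh}$. Multiplying by $Z$ and using $\phi_{ih}=D_{ih}/Z^2$ yields

$$
\partial_l^2\bigl(D_{ih}/Z\bigr)=-2D_{il}D_{lh}/Z^3 .
$$

Write $Z=A+Bu_l$ and $D_{ih}=d_0+d_1u_l+d_2u_l^2$, with coefficients depending on the other variables. Evaluation at $u_l=0$ gives the polynomial identity

$$
-D_{il}D_{lh}=B^2d_0-ABd_1+A^2d_2. \tag{1}
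$$

*A triangle inequality.* Set $\tau=r^{-1/2}$. Let $\mathcal M(P)$ be the Mahler measure at radius $\tau$, that is, the geometric mean of $|P|$ on the complex torus $|u_0|=\cdots=|u_r|=\tau$. It is multiplicative. It is at least $|P(0)|$ by subharmonicity, and at most the $L^2$ norm of $P$ on the torus. In one variable, Jensen's formula gives $\mathcal M(A+Bu)=\max\{|A|,\tau|B|\}$.

Fix all variables except $u_l$ and factor $D_{ih}=(A_1+B_1u_l)(A_2+B_2u_l)$ over $\mathbb C$, allowing zero coefficients. The right side of (1) equals $(A_1B-B_1A)(A_2B-B_2A)$, and for $m=1,2$,

$$
|A_mB-B_mA|\le\frac2\tau\max\{|A_m|,\tau|B_m|\}\max\{|A|,\tau|B|\}.
$$

Taking logarithms and averaging over the other variables gives

$$
\mathcal M(D_{il})\,\mathcal M(D_{lh})\le4\tau^{-2}\mathcal M(Z)^2\,\mathcal M(D_{ih}).
$$

The coefficients of $Z$ are bounded by one, so Parseval's identity gives $\mathcal M(Z)^2\le(1+1/r)^{r+1}\le4$. Hence

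$$
\mathcal M(D_{ih})\ge\frac{\mathcal M(D_{il})\,\mathcal M(D_{lh})}{16r}. \tag{2}
$$

*Iteration.* Applying (2) along the chain and using $\mathcal M(D_{l-1,l})\ge|\operatorname{Cov}(g_{l-1},g_l)|$ gives $\mathcal M(D_{0r})\ge(16r)^{-(r-1)}\rho^r$. The polynomial $D_{0r}$ has at most $3^{r-1}$ monomials. One of them therefore satisfies $|\mathbb E\chi|\,r^{-a/2}\ge(48r)^{-(r-1)}\rho^r$, which proves the lemma. ∎

Fix this $\alpha$, write $\lambda=s^2$, and define

$$
F(\lambda)=\mathbb E\bigl[\chi\exp\bigl(\lambda\langle X^N,X'^N\rangle\bigr)\bigr].
$$

**Lemma 2.** *For $0<\lambda\le1$,*

$$
\delta_j(N,t)\ge c\,9^{-r}e^{-8\lambda k}\,(\lambda/K)^{a+1}F(\lambda)^2 .
$$

*Proof.* Write $g_l=\langle v_l,X^{i_l}\rangle$, so that $\|v_l\|_2^2\le K$. Let

$$
\varepsilon=\mathbb E[g_0\mid Y]-\mathbb E[g_0\mid Y^N],
\qquad
\kappa=\operatorname{Cov}(g_0,g_r\mid Y^N).
$$

We have $\delta_j(N,t)\ge c\,\mathbb E\varepsilon^2$, by definition for numerical $j$ and by Pinsker's inequality for categorical $j$.

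The variable $U=\langle v_r,Y^{i_r}\rangle$ is the sum of $sg_r$ and a Gaussian of variance at most $K$. This Gaussian is independent of $(X,Y^N)$ because $i_r\notin N$. Since $U$ is a function of $Y$,

$$
\operatorname{Cov}(\varepsilon,U\mid Y^N)=\operatorname{Cov}(g_0,U\mid Y^N)=s\kappa,
\qquad
\operatorname{Var}(U\mid Y^N)\le2K .
$$

Conditional Cauchy–Schwarz gives

$$
\delta_j(N,t)\ge c\,(\lambda/K)\,\mathbb E\kappa^2. \tag{3}
$$

Let $\gamma$ be the standard Gaussian measure on the coordinates of $N$, and let $L_x(y)=\exp(s\langle x,y\rangle-\lambda\|x\|_2^2/2)$. The density of $Y^N$ relative to $\gamma$ is $q=\mathbb E L_{X^N}$. By Bayes' rule,

$$
q^2\kappa=\tfrac12\,\mathbb E\bigl[(g_0-g_0')(g_r-g_r')L_{X^N}L_{X'^N}\bigr]. \tag{4}
$$

For every polynomial $\Psi$, completing the square gives

$$
\int\Psi L_xL_{x'}\,d\gamma=e^{\lambda\langle x,x'\rangle}\int\Psi\bigl(y+s(x+x')\bigr)\,d\gamma(y). \tag{5}
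$$

Take $\Psi(y)=\prod_{l=1}^{r-1}\psi_l(y^{i_l})$, where $v_l^2$ denotes the entrywise square and

$$
\psi_l(z)=
\begin{cases}
1,&\alpha_l=0,\\[2pt]
\langle v_l,z\rangle/s,&\alpha_l=1,\\[4pt]
\dfrac{\langle v_l,z\rangle^2-\|v_l\|_2^2}{2s^2}-\dfrac{\langle v_l^2,z\rangle}{2s},&\alpha_l=2.
\end{cases}
$$

Because column $i_l$ is one-hot, $\langle v_l^2,X^{i_l}\rangle=g_l^2$. This is where the type of the interior columns enters. After the shift in (5), the Gaussian mean of the third expression is

$$
\tfrac12(g_l+g_l')^2-\tfrac12(g_l^2+g_l'^2)=g_lg_l' .
$$

The shifted mean of $\psi_l$ is thus $\chi_l$ in all three cases. The factors use disjoint coordinates, so (4) and (5) give $F(\lambda)=\int\Psi q^2\kappa\,d\gamma$.

Apply Hölder's inequality to $\Psi\cdot q^{3/2}\cdot q^{1/2}\kappa$ with exponents $4,4,2$. With norms taken under $\gamma$,

$$
F(\lambda)^2\le\|\Psi\|_4^2\,\|q\|_6^3\;\mathbb E\kappa^2 .
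$$

A standard normal $z$ has $\|z\|_4=3^{1/4}$ and $\|z^2-1\|_4=60^{1/4}$. Hence $\|\psi_l\|_4\le3(K/\lambda)^{\alpha_l/2}$, and independence gives $\|\Psi\|_4^2\le9^r(K/\lambda)^a$. Also $\|L_x\|_6=e^{5\lambda\|x\|_2^2/2}$, so Minkowski's inequality gives $\|q\|_6^3\le e^{8\lambda k}$. Combining these bounds with (3) proves the lemma. ∎

**Lemma 3.** *Let $f$ be smooth on $[0,1]$ with $|f^{(m)}|\le e^rr^m$ for all $m\ge0$. Suppose $|f(0)|\ge\eta$ for some $\eta\in(0,1]$. If $J\ge8r+2\log(1/\eta)$ is an integer and $\theta=(r/J)^2$, then*

$$
\int_\theta^1f(x)^2\,dx\ge\frac{e^{-6r}\eta^2}{16J^2}.
$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ at zero of degree $J-1$. Using $J\ge e^2r$ and $e^{J/2}\ge4J$, we have on $[0,1]$

$$
|f-P|\le e^r(er/J)^J\le e^{r-J}\le\frac{e^{-3r}\eta}{4J}.
$$

Let $I=[\theta,1]$. We use two classical inequalities for polynomials of degree less than $J$ (Borwein and Erdélyi 1995):

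$$
|P(0)|\le\left(\frac{1+\sqrt\theta}{1-\sqrt\theta}\right)^{J}\max_I|P|,
\qquad
\max_I|P|\le\frac{J}{\sqrt{|I|}}\,\|P\|_{L^2(I)} .
$$

The first is the extremal growth property of Chebyshev polynomials. The second follows from the Legendre expansion and Cauchy–Schwarz. Since $\sqrt\theta\le1/8$, the first prefactor is at most $e^{3J\sqrt\theta}=e^{3r}$. Thus $\|P\|_{L^2(I)}\ge e^{-3r}\eta/(2J)$, and subtracting the Taylor error finishes the proof. ∎

*Proof of Theorem 1.* Set $\lambda_0=T^2r/k$ and $f(x)=2^{-r}F(\lambda_0x)$. Since $|\chi|\le2^r$ and $\lambda_0|\langle X^N,X'^N\rangle|\le r$, the derivative bounds of Lemma 3 hold. Write $\Lambda=\log(e/\rho)$. By Lemma 1, we may take

$$
\eta=96^{-r}r^{-\bar a/2}\rho^r,
\qquad
J=\lceil18r\Lambda+\bar a\log r\rceil .
$$

For $\lambda\le\lambda_0$, we have $t\le s\le T$, $\lambda k\le r$, and $dt/d\lambda\ge1/(8\sqrt\lambda)$. Integrating Lemma 2 over $\lambda\in[\theta\lambda_0,\lambda_0]$ and applying Lemma 3, with $J^{-2}=\theta/r^2$, gives

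$$
\Delta_j(N)\ge c^rK^{-a-1}\lambda_0^{a+3/2}\int_\theta^1x^{a+1/2}f(x)^2\,dx
\ge c^rK^{-a-1}(\lambda_0\theta)^{a+3/2}\,r^{-\bar a}\rho^{2r}.
$$

Let $p=2r-\frac12=a+\bar a+\frac32$. Since $K\ge1$ and $\theta\le1$,

$$
\Delta_j(N)\ge c^r\rho^{2r}(\lambda_0/K)^p\;\theta^p\,(r\lambda_0)^{-\bar a}.
$$

The assumption $k\ge r^3$ gives $(r\lambda_0)^{-\bar a}\ge r^{\bar a}$. Moreover,

$$
J/r\le19\Lambda+(\bar a\log r)/r\le19\Lambda\,r^{\bar a/(4r)},
$$

so $\theta^p\ge(19\Lambda)^{-2p}r^{-\bar a}$. The powers $r^{\pm\bar a}$ cancel. As $r\le p$, the factor $c^r$ can be absorbed into the base, which proves the theorem. ∎

### A.2 Proof of Theorem 2

**Binary observations.** For a binary column with sign $x$ and observed coordinates $Y_+,Y_-$, the likelihood is proportional to $e^{yx}$, where $y=s(Y_+-Y_-)/2$. Given the row, these *fields* are independent across columns, and $y\sim\mathcal N(s^2x/2,\,s^2/2)$. Let $H$ be the sum of the fields of $M$ copies of $x$. Since $s\le T/(1-T)$, for $0\le m\le4$ we have

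$$
\mathbb E\bigl[|y|^me^{4|y|}\bigm|X\bigr]\le Cs^m,
\qquad
\mathbb E\bigl[e^{-|H|}\bigm|X\bigr]\le\mathbb E\bigl[e^{-xH}\bigm|X\bigr]=e^{-Ms^2/4}. \tag{6}
$$

We also call $h$ the field of any law or likelihood on signs that is proportional to $e^{hx}$.

*Proof of Theorem 2.* Put $\beta=4\rho\le1/2$ and $M=k-r\ge k/2$. Column $i_{l-1}$ selects $\xi_l$ and column $i_l$ selects $\zeta_l$ with probability at least $1/4$. Every other selection gives independent signs. Their covariance is therefore at least $\rho$.

Let $y_l$ be the field of column $i_l$, and let $H$ be the total field of the $M$ copies. The posterior of the latent signs is proportional to

$$
e^{y_0\xi_1}\prod_{l=1}^r(1+\beta\xi_l\zeta_l)\prod_{l=1}^{r-1}\bigl(e^{y_l\zeta_l}+e^{y_l\xi_{l+1}}\bigr)\;e^{(H+y_r)\zeta_r}.
$$

Hiding column $i_r$ replaces $y_r$ by zero. We follow this change while summing out the signs from right to left.

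Summing out $\zeta_r$ passes the field $\operatorname{artanh}(\beta\tanh(H+y_r))$ to $\xi_r$. Since $\operatorname{sech}^2x\le4e^{-2|x|}$, hiding $i_r$ changes it by at most $6\beta|y_r|e^{2|y_r|-2|H|}$.

Each later step applies a positive $2\times2$ matrix $A$. By Birkhoff (1957), the induced map on fields is Lipschitz with constant

$$
\tanh\left(\frac14\left|\log\frac{A_{++}A_{--}}{A_{+-}A_{-+}}\right|\right).
$$

For a factor $1+\beta\xi_l\zeta_l$, this constant is $\beta$. For an interior column, it is $\tanh(\frac12\log\cosh y_l)\le y_l^2$. The posterior field of $\xi_1$ therefore changes by at most

$$
B=6\beta^r\,|y_r|\,e^{2|y_r|-2|H|}\prod_{l=1}^{r-1}y_l^2 .
$$

Since $(\log\cosh)''\le1$, the KL divergence between the two posteriors is at most $B^2/2$. Conditional independence and (6) give

$$
\delta_j(N,t)\le C^r\rho^{2r}s^{4r-2}e^{-Ms^2/4}.
$$

Finally, $dt\le ds$, and with $p=2r-\frac12$,

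$$
\int_0^\infty s^{4r-2}e^{-Ms^2/4}\,ds=\tfrac12\Gamma(p)(4/M)^p\le(16r/k)^p .
$$

This proves the theorem. ∎

### A.3 Proof of Theorem 3

**Lower bound.** The ball of radius $1+\lfloor\log_bk\rfloor$ around $j$ contains more than $k$ columns. A shortest path from $j$ to the complement of $N$ is thus a categorical chain of strength $1/16$ and length $r\le1+\log_bk$. Theorem 1, with $\max\{k,r^3\}$ in place of $k$, proves (i).

**Replicated table.** Use the signs as probes. Copies of one sign have covariance $1$. An edge column has covariance $1/2$ with the copies at its endpoints and $1/4$ with incident edge columns. Hence a ball of radius $r\ge1$ contains all copies and incident edge columns of some ball of radius $r-1$ in $G$. It is either the whole table or has at least $2b_0^{r-1}\ge b_0^r$ columns. This proves growth $b_0$.

The posterior of the vertex signs is the positive Markov field proportional to

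$$
\prod_v e^{H_v\xi_v}\prod_{e=vv'}\bigl(e^{y_e\xi_v}+e^{y_e\xi_{v'}}\bigr),
$$

where $H_v$ is the total field of the copies at $v$. Let $\omega_v$ be the largest total variation distance between two conditional laws of $\xi_v$ given its neighbors. Each such law has a field within $S_v=\sum_{e\ni v}|y_e|$ of $H_v$. Therefore $\omega_v\le4S_ve^{2S_v-2|H_v|}$, and (6) gives, uniformly in $t\le T$,

$$
\mathbb E[\omega_v\mid X]\le Cs\,e^{-Ms^2/4}\le C/\sqrt M . \tag{7}
$$

Choose $M=\lfloor\sqrt k\rfloor$ and $R=\lfloor\frac14\log_3k\rfloor$. For a column $j$, let $U$ be its vertex or the two endpoints of its edge. Let $B$ be the set of vertices within distance $R$ of $U$. Let $N$ contain the copies in $B$ and the columns of all edges meeting $B$. For large $k$,

$$
|N|\le4\cdot3^R(M+4)\le k .
$$

Let $W$ be the largest total variation distance between the posterior laws of $\xi_U$ under two assignments of $\xi_{B^c}$. We use the disagreement percolation theorem of van den Berg and Maes (1994). It states that if the vertices of $B$ are opened independently with probabilities $\omega_v$, then $W$ is at most the probability that an open path joins $U$ to a neighbor of $B^c$.

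A shortest such open path is chordless and has at least $R+1$ vertices. There are at most $2\cdot4^R$ choices for its first $R+1$ vertices. Alternate vertices on it are pairwise nonadjacent, so their variables $\omega_v$ depend on disjoint sets of fields and are independent given $X$. For large $k$, (7) yields

$$
\mathbb EW\le2\cdot4^R\bigl(C/\sqrt M\bigr)^{R/2}\le\exp(-c\log^2k).
$$

Let $\pi$ and $\pi^N$ be the probabilities that column $j$ is positive given $Y$ and given $Y^N$. Let $\tilde\pi$ be this probability given $Y$ and $\xi_{B^c}\equiv1$. By the Markov property, $\tilde\pi$ is a function of $Y^N$. Given $Y$, column $j$ depends on the vertex signs only through $\xi_U$, so $|\pi-\tilde\pi|\le W$. It follows that $\mathbb E|\pi-\pi^N|\le2\,\mathbb EW$.

The binary entropy $\mathsf h$ satisfies $|\mathsf h(x)-\mathsf h(x')|\le2\sqrt{|x-x'|}$. Consequently,

$$
\delta_j(N,t)=\mathbb E\bigl[\mathsf h(\pi^N)-\mathsf h(\pi)\bigr]\le2\sqrt{2\,\mathbb EW}.
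$$

Integrating over $t$ proves (ii).

**Orthogonal table.** Use the values themselves as probes. Columns at adjacent vertices share exactly one edge sign, so their covariance is $\pm1/16$. A ball of radius one therefore has at least 17 columns, and a ball of radius $r\ge2$ contains all columns of a ball of radius $r$ in $G$. This proves growth $b_0$.

Since $Q^\top Q=4I$, the norm $\|X\|_2$ is constant. The posterior of the edge signs is thus proportional to $\exp(s\langle Y,X\rangle)$. The exponent is linear in the signs, so they remain independent. The coefficient of $\xi_e$ involves only the observations at the two endpoints of $e$. The posterior mean of a column at $v$ therefore depends only on the 20 columns at $v$ and its four neighbors. This proves (iii). ∎

### A.4 Proof of Proposition 1

The function

$$
\Phi(y,\lambda)=\log\mathbb E\exp\bigl(\langle y,X\rangle-\lambda\|X\|_2^2/2\bigr)
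$$

is real analytic for $\lambda>0$, and $m_j=\nabla_j\Phi(sY,s^2)$. Write $i\sim l$ if $i=l$ or the Hessian block $\nabla_i\nabla_l\Phi$ is not identically zero. Since $Y$ has a positive density, analyticity gives

$$
\Delta_j(N)=0\iff N\supseteq\{l:l\sim j\}. \tag{8}
$$

The Hessian is block diagonal for a partition exactly when $\Phi(\cdot,\lambda)$ is additive over it. By uniqueness of Laplace transforms, this happens exactly when the parts are independent. The connected components of $\sim$ are therefore the blocks of the table.

Suppose $i\not\sim h$, and let $a$ and $b$ be coordinates of these two columns, so that $\Phi_{ab}\equiv0$. For coordinates $u,v$ of a categorical column $l\ne i,h$, one-hot encoding gives $\Phi_{uv}+\Phi_u\Phi_v=\mathbf 1_{u=v}\Phi_u$. Applying $\partial_a\partial_b$ gives

$$
\Phi_{au}\Phi_{bv}+\Phi_{av}\Phi_{bu}=0 .
$$

A symmetrized outer product vanishes only if one factor vanishes. By analyticity, either $\nabla_l\Phi_a\equiv0$ or $\nabla_l\Phi_b\equiv0$. As this holds for all choices of $a$ and $b$, no categorical column is adjacent to both $i$ and $h$.

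Next, $-2\partial_\lambda\Phi=\sum_u(\Phi_{uu}+\Phi_u^2)$, where $u$ ranges over all coordinates. Applying $\partial_a\partial_b$ gives $\sum_u\Phi_{au}\Phi_{bu}=0$. The terms from columns $i$ and $h$ and from all categorical columns vanish, so

$$
\langle\nabla_{\mathrm{num}}\Phi_a,\nabla_{\mathrm{num}}\Phi_b\rangle\equiv0. \tag{9}
$$

If $d_{\mathrm{num}}\le1$, this sum has at most one term. By analyticity, no numerical column is adjacent to both $i$ and $h$ either. Thus $\sim$ is transitive, and (8) proves (i).

In general, $\sim$ is an equivalence relation on the categorical columns. Under the assumptions of (ii), connectivity gives each class a coordinate $a$ with $\nabla_{\mathrm{num}}\Phi_a\not\equiv0$. By analyticity, these vectors are simultaneously nonzero at some point. By (9), they are pairwise orthogonal there. Hence there are at most $d_{\mathrm{num}}$ classes, and applying (8) to a largest class proves the bound.

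To attain it, take a vector $\xi$ of $d_{\mathrm{num}}$ independent uniform signs. Let the categorical columns be copies of these signs, divided as evenly as possible. Let the numerical columns be $O\xi$, where $O$ is orthogonal with no zero entry. Every numerical column is correlated with every categorical column, so the table is a single block. Since $\|X\|_2$ is constant, the posterior of $\xi$ is a product. Each categorical column therefore needs only the numerical columns and the at most $\lceil d_{\mathrm{cat}}/d_{\mathrm{num}}\rceil$ copies of its own sign. ∎

## B Related Work

**Restricted Conditioning.** The penalty and its decomposition are due, in the mixed-type setting, to Cha et al. (2026). They also compute a positive penalty in a two-variable example. Theorem 1 gives a lower bound for general tables, and Proposition 1 turns their equality condition on posteriors into conditions on the table.

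**Local Diffusion Models.** Gottwald et al. (2025) prove that the localization error decays exponentially with the radius for smooth, strongly log-concave Markov fields on graphs of polynomial growth. They also note that noise need not preserve exact locality. Kang et al. (2026) give exponential locality bounds for Gaussian Markov fields. Hu et al. (2025) and Liu et al. (2026) relate local denoising and its breakdown to conditional mutual information, and Xi (2026) relates it to posterior correlations. To our knowledge, none of these works bounds the penalty from below by a chain of clean pairwise covariances or determines its extremal order.

**Multiaffine Polynomials.** A Rayleigh difference vanishes exactly when the polynomial factors with the two variables separated (Shpilka and Volkovich 2010; Al Ahmadieh and Vinzant 2022, Proposition 2.2). The all-binary case of Proposition 1(i) is essentially this fact. Identity (1) is closely related to the resultant relations in Theorem 3.1 of Al Ahmadieh and Vinzant, and we claim no novelty for it. Our step is to combine it with the measure of Mahler (1962) to obtain inequality (2) and to transfer that inequality to the Gaussian path. For arbitrary joint laws, (2) plays the role that additive log-determinant distances play for Markov models on trees (Steel 1994).

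**Exact Cancellation.** The orthogonal table rests on the familiar fact that isotropic Gaussian noise preserves independence between orthogonal components. Bradley et al. (2025) use this fact for the composition of diffusion models. The resulting cancellation between paths resembles the caging phenomenon of Vidal et al. (1998).
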